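# Signs Cost More than Supports: Tight Bounds for Sparsity Recovery with Deterministic Missing Data Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to recover the support and the signs of an $s$-sparse regression vector when the features are censored by a fixed filter. We work in the model of Ke and Honorio, whose stated guarantees scale as $s^3\log p$. Consider a chain filter that hides a small constant fraction of each sample, and require error probability $1/p$. Sign recovery then has sample complexity $\Theta(s^3\log p)$, even for Gaussian features with known covariance and known support. Support recovery has sample complexity only $\Theta(s^2\log p)$. One polynomial-time algorithm attains both rates, with optimal dependence on the eigenvalue, incoherence, signal and confidence parameters. If the same fraction of entries is hidden uniformly at random, $O(s\log p)$ samples suffice for both tasks in the Gaussian model with known covariance.

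## 1 Introduction

The entries absent from a dataset are often fixed by design. A hospital orders only some of its test panels, and a survey gives each respondent only part of a questionnaire. In such data, correlated features tend to disappear together.

Ke and Honorio (2022) model this situation with a deterministic *censorship filter* and analyze the Lasso after imputation. They assume sub-Gaussian coordinates, a smallest eigenvalue $\beta$ on the support, and mutual incoherence with margin $\gamma$. Their Lemma 2 and Theorem 3 state failure probabilities with leading term $s(p-s)\exp(-\beta^2\gamma^2n/s^3)$. This corresponds to $s^3\log p/(\beta\gamma)^2$ samples.

One might expect the cube to be an artifact of entrywise union bounds. We show that it is necessary for recovering the signs. For recovering the support, exactly one factor of $s$ can be removed. The table gives the rates when $20\%$ of the entries are missing, the error probability is $1/p$, and the other parameters are fixed.

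| Filter | Support | Signs |
|---|---|---|
| Uniformly random | $O(s\log p)$ | $O(s\log p)$ |
| Deterministic chain | $\Theta(s^2\log p)$ | $\Theta(s^3\log p)$ |

Both rows hold for Gaussian features with known covariance. The second also holds for sub-Gaussian features with unknown covariance. Three lines of earlier work are closest to these results.

**Regression with Missing Features.** Loh and Wainwright (2012), Wang et al. (2019) and Chandrasekher et al. (2020) bound the estimation error under random missingness. Risebrow and Berrett (2026) obtain matching upper and lower bounds on the Euclidean error, including for blockwise patterns. These works assume that the whole feature vector is sub-Gaussian, which bounds the largest eigenvalue of the covariance. Ke and Honorio impose no such bound, and all correlations in their experiments equal $0.8$. Our lower bounds arise in this strongly correlated regime.

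**Sign Consistency.** With complete data, analyses of the Lasso under incoherence deliver the support and the signs together (Zhao and Yu, 2006; Wainwright, 2009). With incomplete data, Datta and Zou (2017) and Yu et al. (2020) apply $\ell_1$ penalties to estimated moments. The sign guarantee of Datta and Zou needs coefficients of order at least $\|\Sigma_{S,S}^{-1}\|_\infty\, s\sqrt{\log p/n}$. This matrix norm can be of order $\sqrt s$, so the cube appears again. We know of no earlier cubic lower bound, or polynomial separation between the two tasks, in this model.

**Greedy Selection.** One step of our algorithm is orthogonal matching pursuit, and its analysis follows Tropp (2004) and Zhang (2009). When the noise is controlled only in the $\ell_\infty$ norm, the guarantee of Cai and Wang (2011) for that method loses a factor $\sqrt s$. We avoid this loss with a second selection rule.

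We address two questions:

- How far can the cubic sample size be reduced, by any method?
- Is deterministic censoring harder than random censoring of the same density?

**Summary of Our Contribution.**

- We prove information-theoretic lower bounds for signs and for supports, under chain filters of every width up to $(1-\eta)p$.
- We give a polynomial-time algorithm that applies to arbitrary filters and matches both bounds up to constants depending only on $\eta$.
- We prove a polynomial separation between deterministic and uniformly random filters.

Our proofs do not rely on the theorems of Ke and Honorio.

## 2 Preliminaries

### 2.1 Censored Sparsity Recovery Model

The rows of $X\in\mathbb R^{n\times p}$ are independent copies of a centered vector $x$ with covariance $\Sigma$. The labels are
$$y=Xw^*+\epsilon,$$
where $\epsilon$ has i.i.d. centered entries and is independent of $X$. Each coordinate $Z$ of $x$ or $\epsilon$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$. The support $S$ of $w^*$ satisfies $1\le|S|\le s<p$. A model is *Gaussian* if $x$ and $\epsilon$ are Gaussian.

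A filter is a fixed matrix $M\in\{0,1\}^{n\times p}$. The learner sees $M$, $y$, and the entries $X_{ki}$ with $M_{ki}=1$. *Support recovery* means returning $S$. *Sign recovery* means returning $\operatorname{sgn}(w^*)\in\{-1,0,1\}^p$. Define
$$n_i=\sum_kM_{ki},\qquad n_{ij}=\sum_kM_{ki}M_{kj},\qquad N_1=\min_in_i,\qquad N_2=\min_{i,j}n_{ij}.$$

**Definition 1.** Let $1\le W\le p$ and $n\ge p/W$. In the *chain filter of width $W$*, row $k$ observes the features $\lfloor kp/n\rfloor+1,\dots,\lfloor kp/n\rfloor+W$, with indices taken modulo $p$.

This is a cyclic version of the pattern in Experiment 3 of Ke and Honorio. Each $n_i$ equals $\lfloor nW/p\rfloor$ or $\lceil nW/p\rceil$, so $n_i\le2N_1$. If $W\ge2p/3$, then $N_2\ge2N_1-n\ge n/3-2$.

### 2.2 Notations

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $\|Z\|_{L^\kappa}=(\mathbb E|Z|^\kappa)^{1/\kappa}$. The all-one vector and matrix of size $t$ are $\mathbf 1_t$ and $J_t$, and $\otimes$ is the Kronecker product.

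The letters $c,C$ denote positive absolute constants, and $c_\eta,C_\eta$ depend only on $\eta$. Their values may change between lines. Throughout,
$$0<\beta,\gamma\le\tfrac12,\qquad 0<\theta\le\tfrac14,\qquad 0<\delta\le\tfrac18.$$

## 3 Algorithm

Let $\mathcal P$ be the class of models satisfying the following assumptions.

**Assumption 1 (Positive Definiteness).** $\lambda_{\min}(\Sigma_{S,S})\ge\beta$.

**Assumption 2 (Mutual Incoherence).** $\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty\le1-\gamma$.

**Assumption 3 (Signal Range).** $\theta\le|w_i^*|\le1$ for all $i\in S$.

The first two assumptions are those of Ke and Honorio. Their experiments satisfy the third with $\theta=1/4$. They also assume that the top neighbor of each missing entry is observed. Our algorithm does not need this, and Proposition 1 shows that it does not change the rates for wide chains.

The algorithm uses the moments
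$$\hat b_i=\frac1{n_i}\sum_kM_{ki}X_{ki}y_k,\qquad H_{ij}=\frac1{n_{ij}}\sum_kM_{ki}M_{kj}X_{ki}X_{kj}.$$
When $\Sigma$ is known, we take $H=\Sigma$ instead. We write $N=N_1$ when $\Sigma$ is known and $N=N_2$ otherwise.

> **Algorithm 1 (Greedy selection with an incoherence check).**
>
> **Input:** $H$, $\hat b$, and the threshold $\tau=\beta\theta/4$. Start with $T=\emptyset$.
>
> 1. For each $j\notin T$, compute $A_j=H_{j,T}H_{T,T}^{-1}$, $\ \ell_j=\|A_j\|_1$ and $r_j=\hat b_j-A_j\hat b_T$. For empty $T$, these are $\ell_j=0$ and $r_j=\hat b_j$.
> 2. If $\max_{j\notin T}\ell_j\ge1$, add a maximizer to $T$ and return to step 1.
> 3. If $\max_{j\notin T}|r_j|>\tau$, add a maximizer to $T$ and return to step 1.
>
> **Output:** $\hat S=T$, and $\hat w$ with $\hat w_T=H_{T,T}^{-1}\hat b_T$ and $\hat w_{T^c}=0$.

The algorithm reports failure if $H_{T,T}$ is singular or $T=[p]$. It runs in polynomial time.

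Step 3 is orthogonal matching pursuit. The noise in $r_j$ is amplified by up to $1+\ell_j$, which can be of order $\sqrt s$. Step 2 handles this case: when the amplification is large, the feature with the largest amplification must belong to the support. That step does not use the labels, so it can find a feature without learning its sign.

**Remark 1.** If $\Sigma$ is unknown and $s\ge2$, the condition $N_2>0$ is necessary. Suppose features $1$ and $2$ are never observed together. Compare the two Gaussian models

- $\Sigma=I+\theta(e_1e_2^\top+e_2e_1^\top)$, $\ w^*=e_1$, noise variance $1$;
- $\Sigma=I$, $\ w^*=e_1+\theta e_2$, noise variance $1-\theta^2$.

Both lie in $\mathcal P$, and all observable second moments agree. This is the classical ambiguity of statistical matching.

## 4 Guarantees and Limits of Censored Sparsity Recovery

All proofs are in the appendix.

### 4.1 Recovery of the Support

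The first lemma shows that entrywise accuracy of order $1/s$ preserves incoherence. The second shows that Algorithm 1 tolerates entrywise noise of a size independent of $s$.

**Lemma 1.** *If $H$ is symmetric and $\|H-\Sigma\|_{\max}\le\beta\gamma/(8s)$, then*
$$\lambda_{\min}(H_{S,S})\ge\beta/2,\qquad\|H_{S^c,S}H_{S,S}^{-1}\|_\infty\le1-\gamma/2.\tag{1}$$

**Lemma 2.** *If $H$ is symmetric, (1) holds, and $\|\hat b-Hw^*\|_\infty\le\beta\gamma\theta/32$, then Algorithm 1 returns $\hat S=S$.*

**Theorem 1.** *For every filter and every model in $\mathcal P$, Algorithm 1 returns $S$ with probability at least $1-\delta/2$, provided that*
$$N\ge C\,\frac{s^2\log(p/\delta)}{\beta^2\gamma^2\theta^2}.\tag{2}$$

### 4.2 Recovery of the Signs

**Theorem 2.** *Suppose each row observes at most $W$ features. Let $\omega=\min(W,s)$ if $\Sigma$ is known, and $\omega=s$ otherwise. If (2) holds and*
$$N\ge C\,\frac{s^2\omega}{\beta^2\theta^2}\log\frac{s}{\omega\delta},\tag{3}$$
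*then $\operatorname{sgn}(\hat w)=\operatorname{sgn}(w^*)$ with probability at least $1-\delta$, for every model in $\mathcal P$.*

### 4.3 Construction of the Hard Instances

Fix $\eta\in(0,1/3]$. Let $K$ be the smallest even integer that is at least $3/\eta$, so $K\ge10$. In Sections 4.3–4.5, $M$ is a chain filter and
$$W\le(1-\eta)p,\qquad s\ge K^2,\qquad p\ge8s.\tag{4}$$
Put $q=\lfloor p/K\rfloor$, $L=\lfloor q/2\rfloor$ and $h=\lfloor s/(2K)\rfloor$. Then
$$q\ge K,\qquad h\ge\max\{5,\,s/(4K)\},\qquad L\ge\max\{8h,\,p/(4K)\}.$$

For $a\in[K]$ and $l\in[q]$, feature $(a-1)q+l$ has *sector* $a$ and *position* $l$. The features with position at most $L$ form a $K\times L$ array. We make this array Gaussian with covariance
$$\Sigma_0=Q^\perp\otimes B+Q\otimes\Gamma,\qquad Q=J_K/K,\qquad Q^\perp=I_K-Q.\tag{5}$$
Thus $\Gamma$ governs the sum over all sectors, and $B$ governs the differences between sectors. All other features, and the noise, are independent standard Gaussians.

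With $F_t=(3I_t+J_t)/4$, we take block diagonal matrices
$$B=\operatorname{diag}(F_h,B'),\qquad\Gamma=\operatorname{diag}(F_h,\Gamma').$$
Here $B'$ and $\Gamma'$ are positive definite, $B'$ has unit diagonal, and $\Gamma'$ has diagonal entries at most $1$. All features then have variance at most $1$.

We call the first $h$ positions *background positions* and the other $L-h$ *test positions*. Background features always have coefficient $1$. Let $\mathbb P_w$ be the law of the observed data under coefficient vector $w$.

**Lemma 3.** *Let $w,w'$ be supported on the array, equal $1$ on the background features, and have $\ell_1$ norm at most $s$. Suppose that*
$$w^\top\Sigma w=w'^\top\Sigma w'\qquad\text{and}\qquad w-w'=\mathbf 1_K\otimes u.$$
*Let $R$ be the number of rows that observe a feature whose position lies in the support of $\Gamma u$. Then*
$$\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\le C_\eta\,\frac R{s^2}\,(\Gamma u)^\top B^{-1}(\Gamma u).$$

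Every row misses a whole sector, and this has two effects. The missing background features add variance of order $s^2$ to the label. The learner also cannot form the sum over all sectors, so the strong correlations in $B$ do not cancel.

### 4.4 Lower Bound for the Signs

**Theorem 3.** *Assume (4), and let $\omega=\min(W,s)$. Consider a procedure that is given $\Sigma$.*

*(a) If it recovers the signs with probability at least $1-\delta$ for every Gaussian model in $\mathcal P$, then*
$$N_1\ge c_\eta\,\frac{s^2\omega}{\beta^2\theta^2}\log\frac s{\omega\delta}.\tag{6}$$
*This holds even if the procedure is told $S$, and needs to succeed only when $\Sigma_{S^c,S}=0$ and $\lambda_{\min}(\Sigma)\ge\beta$.*

*(b) If Assumption 2 is replaced by $\lambda_{\min}(\Sigma)\ge\beta$, then (6) is necessary for support recovery as well.*

**Remark 2.** The construction uses blocks of $t\asymp\omega$ test positions. On a block, we choose $\Gamma$ with condition number at most $2$ and a vector $u$ with $u_1\asymp\theta$, such that $\Gamma u$ is constant. The change $u$ flips a sign. Its effect on the observable moments is spread along $\mathbf 1_t$, where $B=F_t$ has an eigenvalue of order $t$. This gives the third factor of $s$ when $W\ge s$.

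### 4.5 Lower Bound for the Support

**Theorem 4.** *Assume (4). If a procedure that is given $\Sigma$ recovers the support with probability at least $1-\delta$ for every Gaussian model in $\mathcal P$, then*
$$N_1\ge c_\eta\,\frac{s^2\log(p/\delta)}{\beta^2\gamma^2\theta^2}.\tag{7}$$

Say that *top neighbors are observed* if, whenever $M_{ki}=0$, row $k$ observes a feature that maximizes the neighbor score $\Sigma_{ij}^2/\Sigma_{jj}$ over $j\ne i$. This is the population form of the remaining assumption of Ke and Honorio.

**Proposition 1.** *Assume (4) and $W\ge2p/3$. The bound (6) for signs and the bound (7) for supports remain valid over the Gaussian models in $\mathcal P$ whose top neighbors are observed.*

### 4.6 Uniformly Random Filters

**Theorem 5.** *Let the entries of $M$ be i.i.d. Bernoulli$(\rho)$ and independent of the data, with $\rho\in[1/2,1]$. Suppose that*
$$n\ge C\,\frac{s\log(p/\delta)}{\beta^2\gamma^2\theta^2}.$$
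*Given $\Sigma$, $\rho$ and the class parameters, a polynomial-time procedure recovers the signs with probability at least $1-\delta$ for every Gaussian model in $\mathcal P$.*

## 5 Discussions

Theorems 1–4 together give the following statement.

**Corollary 1.** *For a chain filter satisfying (4) and known $\Sigma$, the necessary and sufficient numbers of observations per feature are*
$$N_{\rm supp}\asymp\frac{s^2\log(p/\delta)}{\beta^2\gamma^2\theta^2},\qquad N_{\rm sign}\asymp N_{\rm supp}+\frac{s^2\omega}{\beta^2\theta^2}\log\frac s{\omega\delta},$$
*where $\omega=\min(W,s)$ and the constants depend only on $\eta$. If $W\ge2p/3$, the same rates hold for unknown $\Sigma$, and they are also the rates for $n$.*

**The Cubic Rate.** For supports, the scale $s^3\log p/(\beta\gamma)^2$ can be lowered by a factor $s$ and no further. The powers of $\beta$ and $\gamma$ cannot be improved. For signs, the exponent $3$ is optimal, although $\gamma$ enters only the quadratic term. At constant error probability and fixed $\beta,\gamma,\theta$, the sign rate for a wide chain is $s^3+s^2\log p$.

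**The Role of Incoherence.** By Theorem 3(b), support recovery is also cubic when only a smallest eigenvalue is assumed. Under deterministic censoring, incoherence therefore changes the information-theoretic exponent of $s$.

**The Chain Width.** Take $\Sigma$ known, $\delta=1/p$, and $\beta,\gamma,\theta$ fixed. For $1\le W\le s$, support recovery needs $n\asymp ps^2\log p/W$ rows, while sign recovery needs $n\asymp ps^2\log p$ rows. In the worst case, observing $s$ consecutive features per row is thus no better for the signs than observing one, up to constants. Thresholding an estimate with $\|\hat w-w^*\|_\infty<\theta/2$ reveals the signs, so the lower bound also applies to that error criterion.

## 6 Concluding Remarks

Under deterministic censoring, knowing which coefficients are nonzero can take polynomially fewer samples than knowing their signs. We found the optimal rate of both tasks for chain filters.

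We have not optimized the dependence on the missing fraction $\eta$, which matters when $\eta$ shrinks with $s$. We also leave open whether Theorem 5 holds when $\Sigma$ is unknown.

## Appendix A. Preliminary Results

**Lemma 4** (Bernstein's inequality in moment form; Vershynin, 2018, Theorem 2.8.1). *Let $Z_1,\dots,Z_m$ be independent and centered, with $\|Z_k\|_{L^\kappa}\le a\kappa$ for all $\kappa\ge2$. Then $\|m^{-1}\sum_kZ_k\|_{L^\kappa}\le Ca\sqrt{\kappa/m}$ for $2\le\kappa\le m$.*

In our model, $\|X_{ki}\|_{L^\kappa}\le C\sqrt\kappa$ and $\|y_k\|_{L^\kappa}\le Cs\sqrt\kappa$. By Cauchy–Schwarz, the hypothesis holds with $a=C$ for $X_{ki}X_{kj}-\Sigma_{ij}$, and with $a=Cs$ for $X_{ki}y_k-(\Sigma w^*)_i$. We use Markov's inequality in the form $\mathbb P(|Z|>e\|Z\|_{L^\kappa})\le e^{-\kappa}$.

**Lemma 5** (symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Let $Z_k=(x_k,y_k)$ be i.i.d. Let $\phi(\cdot,z)$ be $1$-Lipschitz with $\phi(0,z)=0$. For a bounded set $U$, independent random signs $\sigma_k$, and $\kappa\ge1$,*
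$$\Big\|\sup_{u\in U}\Big|\sum_k\big(\phi(x_k^\top u,Z_k)-\mathbb E\phi(x_k^\top u,Z_k)\big)\Big|\Big\|_{L^\kappa}\le4\Big\|\sup_{u\in U}\Big|\sum_k\sigma_kx_k^\top u\Big|\Big\|_{L^\kappa}.$$

**Lemma 6** (median of means; Lugosi and Mendelson, 2019). *Take $J$ independent batches of $m$ i.i.d. variables with variance at most $v$. With probability at least $1-e^{-J/8}$, the median of the batch means is within $2\sqrt{v/m}$ of the expectation.*

## Appendix B. Technical Lemmas

The first lemma is a standard variant of Fano's inequality.

**Lemma 7.** *Let $J\ge1$. If $E_0,\dots,E_J$ are disjoint events with $\mathbb P_j(E_j)\ge1-\delta$ for every $j$, then $\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\frac12\log(J/\delta)$.*

*Proof.* Some $j\ge1$ has $\mathbb P_0(E_j)\le\delta/J$. Data processing, applied to the indicator of $E_j$, gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\tfrac78\log(J/\delta)-\log2.$$
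The claim follows because $\log(J/\delta)\ge3\log2$. ∎

**Lemma 8.** *Under (4), every row of the chain filter misses a whole sector. Moreover, for any $t\le W$ consecutive positions, at most $4KN_1$ rows observe a feature in one of these positions.*

*Proof.* A row misses an arc of length at least $\eta p\ge3q$. Around the cycle, consecutive sectors start less than $q+K\le2q$ apart. So some sector starts among the first $2q$ features of the arc, and the arc contains that sector.

The $t$ positions form $K$ arcs of length $t$. A window of length $W\ge t$ that meets such an arc contains one of its two endpoints. Each endpoint is observed in at most $2N_1$ rows. ∎

## Appendix C. Proof of Lemma 1

Put $\nu=\beta\gamma/(8s)$. The spectral norm of $(H-\Sigma)_{S,S}$ is at most $s\nu\le\beta/2$, which gives the eigenvalue bound.

For $j\notin S$, let $\alpha=\Sigma_{S,S}^{-1}\Sigma_{S,j}$ and $\hat\alpha=H_{S,S}^{-1}H_{S,j}$. Then
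$$H_{S,S}(\hat\alpha-\alpha)=(H-\Sigma)_{S,j}-(H-\Sigma)_{S,S}\,\alpha.$$
Since $\|\alpha\|_1\le1-\gamma$, each entry on the right is at most $2\nu$ in absolute value. Therefore
$$\|\hat\alpha-\alpha\|_1\le\sqrt s\cdot\frac2\beta\cdot2\nu\sqrt s=\frac\gamma2.\qquad∎$$

## Appendix D. Proof of Lemma 2

Write $\xi=\hat b-Hw^*$ and $\nu=\beta\gamma\theta/32$. Suppose that $T\subseteq S$, and let $U=S\setminus T$. We show that the algorithm adds an element of $U$ if $U\ne\emptyset$, and stops otherwise.

Extend the definition of $A_j$ to $j\in T$, where it is a coordinate vector. By (1), each $j\notin S$ has a vector $\alpha$ with $\|\alpha\|_1\le1-\gamma/2$ and
$$H_{j,S}=\sum_{i\in S}\alpha_iH_{i,S},\qquad\text{and hence}\qquad A_j=\sum_{i\in S}\alpha_iA_i.\tag{8}$$
Let $\ell^*=\max_{j\notin T}\ell_j$. By (8), every $j\notin S$ satisfies $\ell_j\le(1-\gamma/2)\max(1,\ell^*)$. So if $\ell^*\ge1$, every maximizer in step 2 lies in $U$.

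Now suppose that $\ell^*<1$. Define the noiseless residuals $\bar r_j=(H_{j,S}-A_jH_{T,S})w_S^*$. For $j\notin T$,
$$|r_j-\bar r_j|=|\xi_j-A_j\xi_T|\le2\nu.$$
We have $\bar r_T=0$. Put $r^*=\max_{i\in S}|\bar r_i|$. By (8), $|\bar r_j|\le(1-\gamma/2)r^*$ for $j\notin S$.

If $U=\emptyset$, then $r^*=0$. All $|r_j|$ are at most $2\nu<\tau$, and the algorithm stops.

If $U\ne\emptyset$, then
$$\bar r_U=(H_{U,U}-H_{U,T}H_{T,T}^{-1}H_{T,U})\,w_U^*.$$
This Schur complement has smallest eigenvalue at least $\beta/2$. Hence $r^*\ge\|\bar r_U\|/\sqrt{|U|}\ge\beta\theta/2$. It follows that $\max_{i\in U}|r_i|\ge r^*-2\nu>\tau$, and
$$\max_{i\in U}|r_i|-\max_{j\notin S}|r_j|\ge\frac{\gamma r^*}2-4\nu\ge\frac{\beta\gamma\theta}8>0.$$
Step 3 therefore adds an element of $U$. ∎

## Appendix E. Proof of Lemma 3

The divergence is a sum over rows. Fix a row with observed set $O$, and write $(x,y)$ for its features and label. Assume $u\ne0$, and put
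$$f=\Gamma u,\qquad\Delta=\Sigma(w-w')=\mathbf 1_K\otimes f,\qquad d^2=\Delta_O^\top\Sigma_{O,O}^{-1}\Delta_O.$$

**Step 1: the row contributes at most $C_\eta d^2/s^2$.** The law of $x_O$ is the same in both models. Given $x_O$, the label has law $\mathcal N(\mu,v)$ or $\mathcal N(\mu',v')$. The means are linear in $x_O$, and the variances are constants. We have
$$\mathbb E(\mu-\mu')^2=d^2,\qquad\mathbb E\mu^2\le s^2,\qquad\mathbb E\mu'^2\le s^2.$$
The label has the same total variance in both models, so
$$|v-v'|=|\mathbb E(\mu-\mu')(\mu+\mu')|\le2sd.$$

By Lemma 8, the row misses a whole sector. The background features of that sector are independent of all other features and of the noise. Hence
$$v,v'\ge\mathbf 1_h^\top F_h\mathbf 1_h\ge h^2/4\ge s^2/(64K^2).$$
Using $z-1-\log z\le(z-1)^2/z$, the contribution of the row is
$$\frac{d^2}{2v'}+\frac12\Big(\frac v{v'}-1-\log\frac v{v'}\Big)\le\frac{d^2}{2v'}+\frac{(v-v')^2}{2vv'}\le C_\eta\frac{d^2}{s^2}.$$
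Rows not counted by $R$ have $d=0$ and contribute nothing.

**Step 2: $d^2\le K^2f^\top B^{-1}f$.** If $a\in\mathbb R^K$ has a zero coordinate, then $(\mathbf 1_K^\top a)^2\le(K-1)\|a\|^2$. Therefore
$$a^\top Q^\perp a\ge\|a\|^2/K\ge(\mathbf 1_K^\top a)^2/K^2.\tag{9}$$
We have $d^2=\sup_z(z^\top\Delta)^2/(z^\top\Sigma z)$, over nonzero $z$ supported on $O$. Arrange the array coordinates of such a $z$ in a $K\times L$ matrix $Z$. One row of $Z$ vanishes, so $Zf$ has a zero coordinate.

Cauchy–Schwarz gives $B\succeq ff^\top/(f^\top B^{-1}f)$. With (5) and (9), this yields
$$z^\top\Sigma z\ge\operatorname{tr}(Q^\perp ZBZ^\top)\ge\frac{(Zf)^\top Q^\perp(Zf)}{f^\top B^{-1}f}\ge\frac{(\mathbf 1_K^\top Zf)^2}{K^2f^\top B^{-1}f}.$$
Finally, $\mathbf 1_K^\top Zf=z^\top\Delta$. ∎

## Appendix F. Proof of Theorem 1

Apply Lemma 4 and Markov's inequality, with $\kappa=\log(4p^2/\delta)\le N$, to each of the at most $2p^2$ entries of $H$ and $\hat b$. Under (2), with probability at least $1-\delta/2$,
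$$\|H-\Sigma\|_{\max}\le\frac{\beta\gamma\theta}{64s},\qquad\|\hat b-\Sigma w^*\|_\infty\le\frac{\beta\gamma\theta}{64}.$$
Since $\|w^*\|_1\le s$, this gives $\|\hat b-Hw^*\|_\infty\le\beta\gamma\theta/32$. Lemmas 1 and 2 complete the proof. ∎

## Appendix G. Proof of Theorem 2

Let $\xi=\hat b-Hw^*$. On the event of Appendix F, (1) holds, $\hat S=S$, and $\hat w_S-w_S^*=H_{S,S}^{-1}\xi_S$. We show that all entries of this error are smaller than $\theta$ in absolute value, outside a further event of probability at most $\delta/2$.

**Unknown covariance.** Take $\kappa=\log(2/\delta)\ge2$. Lemma 4 and the triangle inequality give $\|\xi_i\|_{L^\kappa}\le Cs\sqrt{\kappa/N}$. Minkowski's inequality in $L^{\kappa/2}$ then gives
$$\big\|\,\|\xi_S\|\,\big\|_{L^\kappa}\le Cs^{3/2}\sqrt{\kappa/N}.$$
By Markov's inequality and (3) with $\omega=s$, we have $\|\xi_S\|<\beta\theta/2$ with probability at least $1-\delta/2$. Together with (1), this suffices.

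**Known covariance.** Write $Y=\Sigma_{S,S}^{-1}\xi_S=\sum_kY_k$, where
$$Y_k=\Sigma_{S,S}^{-1}\Big(\frac{M_{ki}}{n_i}\big(X_{ki}y_k-(\Sigma w^*)_i\big)\Big)_{i\in S}.$$
These vectors are independent and centered. Put $V=s^2/(\beta^2N)$. Each row observes at most $\omega$ features of $S$.

For $\kappa\ge2$, Minkowski's inequality gives $\big\|\,\|Y_k\|\,\big\|_{L^\kappa}\le C\kappa a_k$, where
$$a_k^2=\frac{s^2}{\beta^2}\sum_{i\in S}\frac{M_{ki}}{n_i^2},\qquad\max_ka_k\le\frac{s\sqrt\omega}{\beta N},\qquad\sum_ka_k^2\le sV.$$
For $j\in S$, let $z=\Sigma_{S,S}^{-1}e_j$, so $\|z\|\le1/\beta$. Then $\|Y_{kj}\|_{L^\kappa}\le C\kappa a_{kj}$, where $a_{kj}=s\sum_{i\in S}M_{ki}|z_i|/n_i$. By Cauchy–Schwarz,
$$\sum_ka_{kj}^2\le s^2\omega\sum_{i\in S}z_i^2/n_i\le\omega V.$$

Choose $\lambda_0=c\beta N/(s\sqrt\omega)$, with $c$ small enough that $\mathbb Ee^{2\lambda_0\|Y_k\|}\le2$ for all $k$. Define
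$$v_j=\sum_k\mathbb E\big[Y_{kj}^2\,e^{\lambda_0\|Y_k\|}\big].$$
Let $\bar v=C_1\omega V$ for a large absolute constant $C_1\ge1/c$. Cauchy–Schwarz and the fourth-moment bounds above give
$$v_j\le\bar v,\qquad\sum_{j\in S}v_j\le(s/\omega)\,\bar v.$$
Since $e^z\le1+z+z^2e^{|z|}/2$, the $j$th coordinate $Y^{(j)}$ of $Y$ satisfies $\mathbb Ee^{\lambda Y^{(j)}}\le e^{\lambda^2v_j/2}$ for $|\lambda|\le\lambda_0$.

Take $\lambda=\theta/\bar v$, which is at most $\lambda_0$, and put $\Lambda=\theta^2/\bar v$. By (3), $\Lambda\ge2\log(8s/(\omega\delta))$. Apply Markov's inequality to $\cosh(\lambda Y^{(j)})-1$, and then use the convexity of $v\mapsto e^{\lambda^2v/2}-1$:
$$\mathbb P(\|Y\|_\infty\ge\theta)\le\sum_{j\in S}\frac{e^{\lambda^2v_j/2}-1}{\cosh\Lambda-1}\le\frac s\omega\cdot\frac{e^{\Lambda/2}-1}{\cosh\Lambda-1}\le\frac{4s}\omega e^{-\Lambda/2}\le\frac\delta2.\qquad∎$$

## Appendix H. Proof of Theorem 3

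**The covariance.** Let $t\in\{1,4,16,\dots\}$ be the largest power of $4$ not exceeding $\min(W,h/2)$, and let $G=\lfloor h/t\rfloor$. Then
$$\frac\omega{32K}\le t\le\omega,\qquad G\ge\max\Big\{2,\frac s{8K\omega}\Big\}.\tag{10}$$
In $\mathbb R^t$, define
$$\bar e=\frac{\mathbf 1_t}{\sqrt t},\qquad z=\frac{e_1+\bar e}{\|e_1+\bar e\|},\qquad\Gamma_0=2\beta(I_t+zz^\top)^{-1},\qquad\varphi=\theta(e_1+3\bar e).$$
The eigenvalues of $\Gamma_0$ lie in $[\beta,2\beta]$. Because $e_1$ and $\bar e$ are unit vectors, $zz^\top\bar e=(e_1+\bar e)/2$. Hence $(I_t+zz^\top)\bar e=(e_1+3\bar e)/2$. Also $F_t\bar e=\frac{t+3}4\bar e$. These identities give
$$\Gamma_0\varphi=4\beta\theta\,\bar e,\qquad(\Gamma_0\varphi)^\top F_t^{-1}(\Gamma_0\varphi)=\frac{64\beta^2\theta^2}{t+3}.\tag{11}$$

Choose $G$ disjoint blocks of $t$ consecutive test positions. Let $B'$ and $\Gamma'$ be block diagonal. They equal $F_t$ and $\Gamma_0$, respectively, on each block, and the identity elsewhere. The eigenvalues of (5) are those of $B$ and $\Gamma$, so $\lambda_{\min}(\Sigma)\ge\beta$.

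**The coefficients.** Let $\chi=(1,-1,\dots,1,-1)\in\mathbb R^K$. For $\sigma\in\{-1,0,1\}^G$, let $w^\sigma$ equal
$$\sigma_g\,\mathbf 1_K\otimes\varphi+\tfrac58\,\chi\otimes(\mathbf 1_t-e_1)$$
on block $g$. It equals $1$ on the background features and $0$ elsewhere. It has at most $Kh+KGt\le s$ nonzero entries.

At the first position of block $g$, the coefficients equal $\sigma_g\theta(1+3/\sqrt t)$. They vanish if $\sigma_g=0$, and otherwise have magnitude in $[\theta,4\theta]\subseteq[\theta,1]$. Other positions exist only if $t\ge4$. There the magnitudes are within $3\theta/\sqrt t\le3/8$ of $5/8$, so they lie in $[1/4,1]$. Thus Assumption 3 holds.

On a block, $\Sigma(\mathbf 1_K\otimes\varphi)=\mathbf 1_K\otimes\Gamma_0\varphi$. This is orthogonal to $\chi\otimes(\mathbf 1_t-e_1)$, because $\chi\perp\mathbf 1_K$. Hence $(w^\sigma)^\top\Sigma w^\sigma$ depends on $\sigma$ only through $\|\sigma\|$.

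**Part (a).** Use $\sigma=\mathbf 1_G$ and the $G$ vectors obtained from it by flipping one coordinate. These models have distinct sign vectors and a common support $S$. They satisfy $\Sigma_{S^c,S}=0$, so they lie in $\mathcal P$.

Each flipped model differs from the first by $\mathbf 1_K\otimes u$, where $u=-2\varphi$ on one block and $u=0$ elsewhere. Lemma 8 gives $R\le4KN_1$. By Lemma 3, (11) and Lemma 7,
$$\frac12\log\frac G\delta\le C_\eta\frac{N_1\beta^2\theta^2}{s^2t}.$$
By (10), $t\ge c_\eta\omega$ and $\log(s/(\omega\delta))\le\log(8KG/\delta)\le C_\eta\log(G/\delta)$. This proves (6).

**Part (b).** Use $\sigma=e_1,\dots,e_G$. These models have distinct supports and equal label variances. Two of them differ by $\mathbf 1_K\otimes u$, where $u$ equals $\varphi$ on one block and $-\varphi$ on another. Now $R\le8KN_1$, and the same calculation applies with $G-1\ge G/2$ alternatives. ∎

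## Appendix I. Proof of Theorem 4

On the test positions, take
$$B'=I,\qquad\Gamma'=\beta\big(\gamma I+(1-\gamma)J_{L-h}\big).$$
For each test position $l$, let $w^l$ equal $\theta$ on the $K$ features at position $l$. It equals $1$ on the background features and $0$ elsewhere. Its support has size $K(h+1)\le s$.

The covariance on this support is block diagonal, with blocks $I_K\otimes F_h$ and $Q^\perp+\beta Q$. So Assumption 1 holds. The features at any other test position have regression matrix
$$(1-\gamma)\beta Q\,(Q^\perp+\beta Q)^{-1}=(1-\gamma)Q$$
on position $l$, and are independent of the background. The absolute row sums of this matrix equal $1-\gamma$. All remaining features are independent of the support. So Assumption 2 holds.

The label variance does not depend on $l$. Two models differ by $\mathbf 1_K\otimes u$ with $u=\theta(e_l-e_{l'})$, and
$$\Gamma u=\beta\gamma\theta(e_l-e_{l'}).$$
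Lemma 8 gives $R\le8KN_1$. There are $L-h-1\ge p/(8K)$ alternatives. Lemmas 3 and 7 therefore give
$$\frac12\log\frac p{8K\delta}\le C_\eta\frac{N_1\beta^2\gamma^2\theta^2}{s^2}.$$
Since $p/\delta\ge(8K)^2$, the left side is at least $\frac14\log(p/\delta)$. ∎

## Appendix J. Proof of Proposition 1

Let $x$ be the $K\times L$ array in either construction, and let $x''$ be an independent copy. Define the *twin* array $x'=\frac12x+\frac{\sqrt3}2x''$. Place $x'_{a,l}$ at position $L+l$ of sector $a+K/2$ modulo $K$, with coefficient zero. It replaces the independent feature that was there.

**The assumptions.** The matrix $\Sigma_{S,S}$ is unchanged. The regression vector of a twin on $S$ is half that of its original, so its $\ell_1$ norm is at most $1/2\le1-\gamma$. The models remain in $\mathcal P$.

**The neighbors.** By (5), the diagonal entries of $\Sigma_0$ lie in $[0.9,1]$. Its other entries have magnitude at most $\max(1/4+1/K,\,2/K)\le0.35$. The neighbor score between a feature and its twin is therefore at least $0.9/4$. Every other score is at most $0.35^2/0.9<0.9/4$. Thus each feature and its twin are top neighbors of each other.

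An arc containing both has length greater than $(K/2-1)q>p/3$, since $p<(K+1)q$. So no row misses both. A feature outside the two arrays has all scores zero, and any observed feature is a maximizer for it.

**The divergence.** Lemma 3 changes only in its constants. In Step 1, conditioning on the twins multiplies the lower bound on $v$ and $v'$ by $3/4$.

In Step 2, the joint covariance of $(x,x')$ is at least $\frac12I_2\otimes\Sigma_0$, and $\Delta$ becomes $(\Delta,\Delta/2)$. The missing sector removes a full row from each array. Applying Step 2 to each array gives
$$d^2\le2\big(1+\tfrac14\big)K^2f^\top B^{-1}f.$$
Finally, replace $R$ by $n\le3N_1$. The proofs of (6) and (7) then apply as written. ∎

## Appendix K. Proof of Theorem 5

Write $(x,y)$ for a generic sample and $(m_i)$ for its filter row. The vector $\tilde x=(m_ix_i/\rho)_i$ is observed, and $\mathbb E[\tilde x\mid x]=x$. The variables $m_i/\rho-1$ are independent, centered and bounded by $1$. Hence, for every fixed $z$,
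$$\mathbb E\big((\tilde x-x)^\top z\big)^4\le3\,\mathbb E\Big(\sum_ix_i^2z_i^2\Big)^2\le9\|z\|^4.\tag{12}$$

**Step 1: a pilot estimate.** On the first $n'=\lfloor n/2\rfloor$ rows, let $\hat u$ minimize $\sum_k|y_k-\tilde x_k^\top u|$ over
$$\mathcal U=\{u:\|u\|_1\le s,\ \|u\|_\infty\le1\}.$$
This is a linear program. We have $w^*\in\mathcal U$, and $\|u\|^2\le s$ on $\mathcal U$.

Let $f_u=|y-\tilde x^\top u|-|y-\tilde x^\top w^*|$. This is a $1$-Lipschitz function of $\tilde x^\top(u-w^*)$ that vanishes at zero. Let $D$ be the supremum over $\mathcal U$ of the absolute difference between the empirical and population means of $f_u$. With $\kappa=\log(4p/\delta)$, Lemma 5 gives
$$\|D\|_{L^\kappa}\le8s\,\Big\|\max_i\Big|\frac1{n'}\sum_k\sigma_k\tilde x_{ki}\Big|\Big\|_{L^\kappa}\le Cs\sqrt{\kappa/n}\le C\sqrt s.$$
The middle inequality holds because each average is Gaussian with variance at most $4/n'$, conditionally on the filter and the signs.

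Thus $D\le C\sqrt s$ with probability at least $1-\delta/4$. Condition on first-half data for which this holds. The empirical mean of $f_{\hat u}$ is nonpositive. For a fresh sample, Jensen's inequality and (12) therefore give
$$\mathbb E|x^\top(w^*-\hat u)|\le\mathbb E|y-\tilde x^\top\hat u|\le\mathbb E|y-\tilde x^\top w^*|+D\le C\sqrt s.$$
The variable $x^\top(w^*-\hat u)$ is Gaussian, so its $L^4$ norm is also at most $C\sqrt s$. Since
$$y-\tilde x^\top\hat u=\epsilon+x^\top(w^*-\hat u)-(\tilde x-x)^\top\hat u,$$
another use of (12) gives $\|y-\tilde x^\top\hat u\|_{L^4}\le C\sqrt s$.

**Step 2: recovery.** The matrix $\tilde\Sigma=\mathbb E\tilde x\tilde x^\top=\Sigma+(\rho^{-1}-1)\operatorname{diag}(\Sigma)$ is known. For each remaining row, form
$$V=\tilde x\,(y-\tilde x^\top\hat u)+\tilde\Sigma\hat u.$$
Then $\mathbb EV=\Sigma w^*$. By Cauchy–Schwarz and (12),
$$\operatorname{Var}(z^\top V)\le Cs\,(z^\top\Sigma z+\|z\|^2).$$
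So each coordinate of $V$ has variance at most $Cs$. The vector $\Sigma_{S,S}^{-1}V_S$ has mean $w_S^*$, and each of its coordinates has variance at most $Cs/\beta^2$.

Apply Lemma 6, with $\lceil8\log(8p/\delta)\rceil$ batches, to these at most $2p$ variables. With probability at least $1-\delta/4$, both of the following hold.

- The coordinatewise median of means $\hat b$ of $V$ satisfies $\|\hat b-\Sigma w^*\|_\infty\le\beta\gamma\theta/32$.
- The coordinatewise median of means of $\Sigma_{S,S}^{-1}V_S$ is within $\theta/2$ of $w_S^*$ in every coordinate.

By Lemma 2 and the first statement, Algorithm 1 with input $(\Sigma,\hat b)$ returns $\hat S=S$. By the second, the coordinatewise median of means of $\Sigma_{\hat S,\hat S}^{-1}V_{\hat S}$ has the correct signs. ∎
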